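\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\wh}{\widehat}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S\arabic{lem}}

\title{\bf Non-null distribution and power of projection-based testing for sparse functional data with many estimated components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projection-based test of \citet{wang2021} compares two groups of sparsely observed curves by applying Hotelling's $T^2$ to $K$ predicted principal component scores. \citet{koner2023} proposed a non-null distribution for this test with Gaussian scores and known eigenfunctions. Their formula omits the shrinkage of the mean difference and can understate the required sample size by an arbitrarily large factor. We identify the correct noncentrality and prove a noncentral $F$ approximation, with a finite-sample error bound, for non-Gaussian data. With $n$ subjects, it gives the asymptotically correct power for $K\log K=o(n)$ when the groups are of equal size or the data are Gaussian, and for $K=o(n^{6/7})$ in general. Both orders are sharp. We then treat the test in which the mean, the eigenfunctions and $K$ are all estimated from the pooled sample, without sample splitting or rates of convergence. For spline estimators no eigenvalue gap is needed. With unequal groups, estimation lowers the critical exponent from $6/7$ to $2/3$. An explicit sample size formula follows.
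\end{abstract}

\section{Introduction}

Many clinical trials compare two arms through an outcome recorded at a few irregular visits. A test can serve as the primary analysis of such a trial only if its power can be computed at the design stage. This requires the distribution of the statistic under the alternative.

Functional principal component analysis (fPCA) describes such data without a parametric model for the mean or covariance \citep{yao2005}. \citet{pomann2016} compared the distributions of scores from a pooled fPCA. \citet{wang2021} applied Hotelling's statistic to the predicted, or shrinkage, scores and obtained its null limit and consistency. \citet{koner2023b} extended that test to multivariate outcomes. Other mean tests for sparse designs include those of \citet{zhang2023} and, for one sample, \citet{patilea2026}. The work closest to ours is \citet{koner2023}, whose Theorem~1 states an exact non-null law for Wang's statistic and is the basis of their power and sample size (PASS) formula. As Section~\ref{sec:num} shows, that statement fails already in a Gaussian random intercept model.

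General results on Hotelling's statistic do not fill the gap. In fixed dimension, \citet{pinelis2016} give normal approximations at a fixed alternative, and \citet{liu2026} give Berry--Esseen bounds under the null. In growing dimension, \citet{bai1996} find the power for Gaussian vectors, \citet{steinberger2016} treats the $F$-test in homoscedastic regression, and \citet{li2026} determine when the null $F$ approximation holds for matrices with independent entries. \citet{fremdt2014} allow many projections of fully observed curves. Shrinkage scores fit none of these settings. Given the visit times they lie in a subspace of bounded dimension, and their covariance changes with the alternative. Each estimated score also depends on the whole sample.

In this article we derive the non-null distribution of the projection-based test. Theorem~\ref{thm:known} corrects the theorem of \citet{koner2023}, removes the Gaussian assumption, and bounds the error explicitly in $n$, $K$ and the effect size. Theorem~\ref{thm:est} covers estimated eigenfunctions and a data-driven, growing $K$. Proposition~\ref{prop:sharp} shows that the growth conditions are sharp and computes the drift that appears at their boundary.

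The proofs condition on the pooled records and treat the group labels as random, so that a pooled fPCA becomes a fixed object. Several ingredients are classical. Writing $T^2$ as a regression on the labels goes back to \citet{fisher1936}, and the role of leverages to \citet{box1962}. Our passage to independent labels is a variant of the couplings of \citet{hajek1960} and \citet{chung2013}. We use Lindeberg replacement for quadratic forms as in \citet{rotar1979}. Under the null, \citet{li2026} use a related conditional comparison with random signs.

Section~\ref{sec:frame} describes the test and states the distributional results. Section~\ref{sec:pass} gives the PASS formula, and Section~\ref{sec:num} compares it with the earlier one. Section~\ref{sec:disc} discusses limitations. The proofs are in the Supplementary material.

\section{Projection-based testing framework}\label{sec:frame}

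There are $n_g$ subjects in group $g=1,2$, and $n=n_1+n_2$. We observe
\begin{equation}\label{eq:model}
Y_{ij,g}=\mu_g(T_{ij,g})+Z_{i,g}(T_{ij,g})+\epsilon_{ij,g},\qquad j=1,\dots,N_{i,g}.
\end{equation}
The schedules $\bT=(T_1,\dots,T_N)$ in $[0,1]$, the centered trajectories $Z$ and the centered errors $\epsilon$ are mutually independent. Each is i.i.d.\ over all its indices, including $g$. The errors have variance $\tau^2$, and $Z$ has covariance $\Sigma$ with eigenpairs $(\lambda_k,\psi_k)$, where $\lambda_1\ge\dots\ge\lambda_K>0$. Put
\[
\eta=\mu_1-\mu_2,\qquad \delta=\|\eta\|_\infty,\qquad \pi=n_1/n,\qquad \omega=\sqrt{\pi(1-\pi)}.
\]
The null hypothesis is $\eta=0$. The reference mean $\mu_0$ is any convex combination of $\mu_1$ and $\mu_2$.

Write $f(\bT)=(f(T_j))_{j\le N}$. For a subject with responses $\bY$, let $\bG=\{\Sigma(T_j,T_l)\}_{j,l}+\tau^2I$ and $\br=\bG^{-1}\{\bY-\mu_0(\bT)\}$. The shrinkage scores are $\zeta=(\lambda_k\psi_k(\bT)^\top\br)_{k\le K}$. With group averages $\bar\zeta_g$ and pooled sample covariance $\widetilde\Lambda$, set
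\begin{equation}\label{eq:stat}
T_n=\frac{n_1n_2}{n}(\bar\zeta_1-\bar\zeta_2)^\top\widetilde\Lambda^{-1}(\bar\zeta_1-\bar\zeta_2),\qquad F_n=\frac{n-K-1}{(n-2)K}\,T_n,
\end{equation}
and put $T_n=\infty$ if $\widetilde\Lambda$ is singular. For a fixed $\alpha\in(0,1)$, the test rejects when $F_n$ exceeds the upper $\alpha$ quantile $F_\alpha$ of the $F_{K,n-K-1}$ law.

\citet{koner2023} take the mean difference of the scores to be $\Delta=(\int\eta\psi_k)_{k\le K}$. Since $\E_g(\br\mid\bT)=\bG^{-1}(\mu_g-\mu_0)(\bT)$, it is in fact
\[
\Delta_*=\big(\lambda_k\langle\psi_k,\eta\rangle_*\big)_{k\le K},\qquad\text{where}\quad \langle f,h\rangle_*=\E\{f(\bT)^\top\bG^{-1}h(\bT)\}.
\]
Let $\Pi_V$ be the projection onto a space $V$ for this inner product, and define
\begin{equation}\label{eq:theta}
\theta(V)=\frac{n_1n_2}{n}\,\|\Pi_V\eta\|_*^2 .
\end{equation}
For $V_K=\operatorname{span}(\psi_1,\dots,\psi_K)$ this equals $(n_1n_2/n)\Delta_*^\top\Lambda_0^{-1}\Delta_*$. Here $\Lambda_0=(\lambda_k\lambda_l\langle\psi_k,\psi_l\rangle_*)_{k,l}$ is the null covariance of the scores.

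Our assumptions involve one fixed constant $L$. Subject to them, every part of the model may vary with $n$.
\begin{itemize}
\item[(A1)] $1\le N\le L$, $\min(n_1,n_2)\ge n/L$, $\tau^2\ge1/L$, $\delta\le L$, $\sup_t\E Z(t)^8\le L$ and $\E\epsilon^8\le L$.
\item[(A2)] The errors have a positive density $p$ with $\int\{p(x-a)/p(x)-1\}^4p(x)\,dx\le La^4$ for $|a|\le1$.
\end{itemize}
Normal, Laplace, logistic and Student densities satisfy (A2). We call a function space $V$ \emph{regular} if
\[
\|f\|_\infty^2\le L\dim(V)\,\|f\|_*^2\qquad\text{for all }f\in V .
\]
For a fixed model and fixed $K$, regularity of $V_K$ for some $L$ only requires $\Lambda_0$ to be nonsingular. If $T_1$ has a density bounded away from zero, regularity holds in all dimensions for uniformly bounded orthonormal systems, and for splines of fixed degree with equally spaced knots.

\subsection{Finite-sample non-null distribution of the test}

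Let $\mathcal F_n(x;K,\theta)$ be the distribution function of the $F_{K,n-K-1}$ law with noncentrality $\theta$. We first take $\mu_0$, $\Sigma$ and $\tau^2$ as known.

\begin{thm}\label{thm:known}
Assume (A1) and (A2), and let $V_K$ be regular with $1\le K\le n-2$. Put $\iota=0$ if $Z$ and $\epsilon$ are Gaussian, and $\iota=|n_1-n_2|/n$ otherwise. Then
\begin{equation}\label{eq:main}
\sup_x\big|\Pb(F_n\le x)-\mathcal F_n\{x;K,\theta(V_K)\}\big|
\le C\left(\frac{\sqrt K+n\delta^2}{\sqrt n}+\frac{\iota\,\delta K^{3/2}}{n}+Ke^{-cn/K}\right)^{1/7},
\end{equation}
where $c,C>0$ depend only on $L$.
\end{thm}

The noncentral $F$ power lies strictly between $\alpha$ and $1$ in the limit when $\theta\asymp\sqrt K$. The range relevant to design is therefore $n\delta^2=O(\sqrt K)$. There the bracket in \eqref{eq:main} is
\[
O\big(\sqrt{K/n}+\iota K^{7/4}n^{-3/2}+Ke^{-cn/K}\big).
\]
It vanishes if $K=o(n^{6/7})$. For equal groups or Gaussian data, $K\log K=o(n)$ is enough. In these ranges the difference between the two score covariances does not affect the limit, so no weights or adjusted degrees of freedom are needed. Larger effects are covered by Proposition~\ref{prop:power}.

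\subsection{Asymptotic non-null distribution with estimated components}

Let $\wh F_n$ be the statistic \eqref{eq:stat} computed from estimators $\wh\mu_0,\wh\Sigma,\wh\tau^2$, $\wh K\ge1$, $\wh\lambda_k>0$ and $\wh\psi_k$. Let $\cO$ be the list of the $n$ records $(\bT,\bY)$, in uniformly random order and without group labels. We call a quantity \emph{label-blind} if it is a function of $\cO$. Any fPCA of the pooled sample is label-blind, together with its tuning and its choice of $\wh K$.

Let $M_n\ge1$ be constants with $\max_{i,j,g}|Y_{ij,g}-\mu_g(T_{ij,g})|^2=O_p(M_n)$. Under (A1) one can take $M_n=n^{1/4}$, and for Gaussian data $M_n=\log n$. We assume the following as $n\to\infty$.
\begin{itemize}
\item[(B1)] All the estimators are label-blind, and $\|\wh\mu_0-\mu_0\|_\infty+\|\wh\Sigma-\Sigma\|_\infty+|\wh\tau^2-\tau^2|=o_p(1)$.
\item[(B2)] There is a nonrandom regular space $\cV$ of dimension $J$ with $JM_n\log n=o(n)$. There are also a label-blind subspace $\wh V\subset\cV$ of dimension $\wh K$ and a linear bijection $f\mapsto\wh f$ from $\wh V$ onto $\operatorname{span}(\wh\psi_1,\dots,\wh\psi_{\wh K})$ with $\sup_{f\ne0}\|\wh f-f\|_\infty/\|f\|_*=o_p(1)$.
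\item[(B3)] $|n_1-n_2|\,\wh\Gamma=o_p(n^{3/2}\wh K^{1/4})$, where $\wh\Gamma=\sup_{0\ne f\in\wh V}\|f\|_\infty^2/\|f\|_*^2$.
\end{itemize}
Condition (B2) covers two common situations. If $K$ is fixed and the $\wh\psi_k$ are uniformly consistent, take $\wh V=\cV=V_K$. If the covariance is fitted in a spline space $\cV$, as in \citet{xiao2018}, take $\wh f=f$. In the second case the $\wh\psi_k$ need not converge, and $\wh K\le J$ is arbitrary. Condition (B3) holds if $n_1=n_2$, or if $J=o(\sqrt n)$. It also holds if $\wh\Gamma=O_p(\wh K)$ and $\wh K=o_p(n^{2/3})$.

\begin{thm}\label{thm:est}
Assume (A1), (A2) and (B1)--(B3). If $n\delta^2=O_p(\wh K^{1/2})$, then
\[
\sup_x\big|\Pb(\wh F_n\le x\mid\cO)-\mathcal F_n\{x;\wh K,\theta(\wh V)\}\big|\longrightarrow0\quad\text{in probability.}
\]
\end{thm}

Thus estimation affects the limit only through the dimension of the selected space and the part of $\eta$ that it captures. The conclusion holds conditionally on the entire output of the fPCA.

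To study sharpness, consider the following \emph{Haar model}. There is one uniformly distributed visit. The $\psi_k$ are the Haar functions, and their positive summable eigenvalues are constant within each resolution level and decrease between levels. The coefficients of $Z$ in this basis are independent. The first is Gaussian or bounded, while the others and the errors are Gaussian. Then $\xi=Y-\mu_g(T)$ is independent of $T$. We scale it so that $\E\xi^2=1$ and write $\nu_3=\E\xi^3$. For $K$ a power of two, $V_K$ consists of the step functions on $K$ equal cells and is regular.

\begin{prop}\label{prop:sharp}
Consider a fixed Haar model under (A1), with $n\to\infty$ and $K\to\infty$ through powers of two.
\begin{itemize}
\item[(a)] If $K\log K\ge2n$, then $\widetilde\Lambda$ is singular with probability tending to one.
\item[(b)] Let $K=O(n^{6/7})$, and let $\eta$ be constant in $t$ with $\theta=n\omega^2\eta^2\asymp\sqrt K$. Compute the scores with the true $\Sigma$ and $\tau^2$ and with $\wh\mu_0=\mu_2-\varepsilon_n$, for constants $\varepsilon_n\to0$ such that $\varepsilon_nK^{3/4}=O(\sqrt n)$. Then
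\[
\frac{K(\wh F_n-1)-\theta-B_n}{\sqrt{2K}}\overset{d}{\longrightarrow}N(0,1),\qquad
B_n=\frac{n_2-n_1}{n}\,\eta\left(2\varepsilon_nK-\frac{4\nu_3K^2}{n}\right).
\]
The noncentral $F$ variable satisfies the same limit with $B_n$ replaced by $0$.
\end{itemize}
\end{prop}

Part (a) shows that the order $n/\log n$ cannot be exceeded, even for Gaussian data and equal groups. For part (b), suppose that $\pi$ stays away from $1/2$. If the mean is known ($\varepsilon_n=0$) and $\nu_3\ne0$, then $|B_n|\asymp\sqrt K$ when $K\asymp n^{6/7}$, and the $F$ approximation fails. For a suitable sign and size of $\eta$, the limiting power is even below $\alpha$. If $n^{2/3}\ll K\ll n^{6/7}$, the vanishing bias $\varepsilon_n=\sqrt n/K^{3/4}$ causes the same failure for Gaussian data, although (B1) and (B2) hold. Hence the exponent $2/3$ in Theorem~\ref{thm:est} is sharp too.

\section{Power and sample size (PASS) calculation formula}\label{sec:pass}

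\subsection{Power function}

Define
\[
\mathcal P_n(K,\theta)=1-\mathcal F_n(F_\alpha;K,\theta),\qquad q=\frac{nKF_\alpha}{n-K-1+KF_\alpha}.
\]
The next result shows that $\mathcal P_n$ is accurate uniformly over effect sizes, provided that a fixed fraction of the effect is captured. A large effect nearly orthogonal to $V_K$ acts mainly through the score covariances $\Lambda_g=\Cov_g(\zeta)$. Part (c) covers that case as well, with a weighted noncentral chi-squared law similar to the one considered by \citet{koner2023}.

\begin{prop}\label{prop:power}
Assume (A1), and let $n\to\infty$.
\begin{itemize}
\item[(a)] Under the conditions of Theorem~\ref{thm:known}, suppose that $K\log K=o(n)$ and $\iota K^{7/4}=o(n^{3/2})$. Then $\Pb(F_n>F_\alpha)-\mathcal P_n\{K,\theta(V_K)\}\to0$, uniformly over all $\eta$ with $\|\eta\|_\infty\le L\min(1,\|\Pi_{V_K}\eta\|_*)$.
\item[(b)] Assume (A2) and (B1)--(B3). If $\delta\to0$ and $n\delta^2=O_p\{\wh K^{1/2}+\theta(\wh V)\}$, then $\Pb(\wh F_n>F_\alpha)-\E\,\mathcal P_n\{\wh K,\theta(\wh V)\}\to0$.
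\item[(c)] Let $V_K$ be regular and $K=o(\sqrt n)$; (A2) is not required. Put
\[
\bar\Lambda=\pi\Lambda_1+(1-\pi)\Lambda_2+\omega^2\Delta_*\Delta_*^\top,\qquad
\mathcal Z\sim N_K\{\sqrt n\,\omega\Delta_*,\ (1-\pi)\Lambda_1+\pi\Lambda_2\}.
\]
Then $\Pb(F_n>F_\alpha)-\Pb(\mathcal Z^\top\bar\Lambda^{-1}\mathcal Z>q)\to0$, uniformly over all $\eta$ with $\|\eta\|_\infty\le L$.
\end{itemize}
\end{prop}

To evaluate \eqref{eq:theta}, one only has to average over the visit schedule. No responses need to be simulated.

\subsection{Sample size calculation}

For a target power $\gamma\in(\alpha,1)$, let $\theta_K$ be the noncentrality at which the level $\alpha$ chi-squared test on $K$ degrees of freedom has power $\gamma$.

\begin{prop}\label{prop:size}
Assume (A1) and (A2). Fix the laws of $\bT$, $Z$ and $\epsilon$, and fix $K$ with $V_K$ regular. Let $\eta=\delta\eta_0$ for a fixed $\eta_0$ with $\Pi_{V_K}\eta_0\ne0$. Let $\delta\downarrow0$, $n\to\infty$ and $n_1/n_2\to\kappa$. Then the power of the test tends to $\gamma$ if and only if $n_2/n^*\to1$, where
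\[
n^*=\frac{(1+1/\kappa)\,\theta_K}{\|\Pi_{V_K}\eta\|_*^2}.
\]
The same holds for the estimated test with $\wh K=K$, if (B1) holds and $\max_{k\le K}\|\wh\psi_k-\psi_k\|_\infty=o_p(1)$.
\end{prop}

\section{Numerical illustration}\label{sec:num}

Consider the Gaussian random intercept model, with $\Sigma\equiv\lambda$, $K=1$, $N$ visits per subject and constant $\eta$. The score is $w$ times the subject's average of $Y-\mu_0(T)$, where $w=N\lambda/(N\lambda+\tau^2)$. It is exactly normal, with variance $w\lambda$ in both groups and mean difference $w\eta$. So $F_n$ is exactly noncentral $F_{1,n-2}$, with the noncentrality $n\omega^2w\eta^2/\lambda$ given by \eqref{eq:theta}.

In this model the law in Theorem~1 of \citet{koner2023} reduces to $F_{1,n-2}$ with noncentrality $n\omega^2\eta^2/(w\lambda)$. This is too large by the factor $w^{-2}$, which is unbounded as $\tau^2/\lambda$ grows. For small effects, the resulting sample size is too small by the same factor. Table~\ref{tab} gives some values. The discrepancy disappears as $\tau^2\to0$, and the simulations of that paper used $\tau^2=0.001$.

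\begin{table}[ht]
\centering
\caption{Trials sized for $80\%$ power at level $0.05$ by the earlier formula, with $\lambda=\tau^2$. The power is the large-sample value $\Phi(2.80w-1.96)+\Phi(-2.80w-1.96)$.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\hline
Visits $N$ & 2 & 3 & 5 & 8\\ \hline
Actual power & 0.46 & 0.56 & 0.65 & 0.70\\
Required size divided by computed size & 2.25 & 1.78 & 1.44 & 1.27\\ \hline
\end{tabular}
\end{table}

The example also limits the immunity to missing visits reported in that paper. Removing visits lowers $w$. This lowers the true power, while it raises the power computed from $\Delta$.

Finally, consistency of the estimators cannot by itself yield Theorem~\ref{thm:est}. Suppose that the visit times are continuous, and form $\wh\mu_0$ by adding $n^{-1/4}$ to $\mu_0$ at the visit times of group~1 only. This estimator is uniformly consistent. Yet it shifts every score in group~1 by $-wn^{-1/4}$, so $\wh F_n\to\infty$ in probability under the null.

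\section{Conclusion and discussion}\label{sec:disc}

The power of the projection-based test is governed by the projection of the mean difference in the inner product $\langle\cdot,\cdot\rangle_*$, which accounts for the visit schedule and the measurement error. With this noncentrality, the usual $F$ calculation remains valid for non-Gaussian curves, estimated eigenfunctions and many components. Equal allocation removes the drift caused by skewness or by bias in the estimated mean.

Our results are approximations rather than exact identities. We do not claim that the exponent $1/7$ in \eqref{eq:main} is optimal, and we have not evaluated the constants. Theorem~\ref{thm:est} does not cover an fPCA of residuals from separately estimated group means, since that procedure uses the labels. Unequal latent covariances and informative dropout also remain to be studied.

\begin{thebibliography}{99}\small
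\bibitem[Bai and Saranadasa(1996)]{bai1996} Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6, 311--329.
\bibitem[Box and Watson(1962)]{box1962} Box, G. E. P. and Watson, G. S. (1962). Robustness to non-normality of regression tests. \emph{Biometrika} 49, 93--106.
\bibitem[Chung and Romano(2013)]{chung2013} Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. \emph{Ann. Statist.} 41, 484--507.
\bibitem[Esseen(1968)]{esseen1968} Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9, 290--308.
\bibitem[Fisher(1936)]{fisher1936} Fisher, R. A. (1936). The use of multiple measurements in taxonomic problems. \emph{Ann. Eugenics} 7, 179--188.
\bibitem[Fremdt et~al.(2014)]{fremdt2014} Fremdt, S., Horv\'ath, L., Kokoszka, P. and Steinebach, J. G. (2014). Functional data analysis with increasing number of projections. \emph{J. Multivariate Anal.} 124, 313--332.
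\bibitem[H\'ajek(1960)]{hajek1960} H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 5, 361--374.
\bibitem[Koner and Luo(2023a)]{koner2023} Koner, S. and Luo, S. (2023a). Power and sample size calculation of two-sample projection-based testing for sparsely observed functional data. arXiv:2310.06252. Our comments refer to the October 2023 version.
\bibitem[Koner and Luo(2023b)]{koner2023b} Koner, S. and Luo, S. (2023b). Projection-based two-sample inference for sparsely observed multivariate functional data. arXiv:2302.05612.
\bibitem[Li et~al.(2026)]{li2026} Li, Y., Pan, G. and Zhou, W. (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.
\bibitem[Liu et~al.(2026)]{liu2026} Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Sharp moderate deviations and uniform Berry--Esseen bounds for Hotelling's $T^2$-statistic via Stein's method. arXiv:2611.08074.
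\bibitem[Patilea and Saidi(2026)]{patilea2026} Patilea, V. and Saidi, M. (2026). Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data. arXiv:2609.19889.
\bibitem[Pinelis and Molzon(2016)]{pinelis2016} Pinelis, I. and Molzon, R. (2016). Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. \emph{Electron. J. Stat.} 10, 1001--1063.
\bibitem[Pomann et~al.(2016)]{pomann2016} Pomann, G.-M., Staicu, A.-M. and Ghosh, S. (2016). A two-sample distribution-free test for functional data with application to a diffusion tensor imaging study of multiple sclerosis. \emph{J. R. Stat. Soc. C} 65, 395--414.
\bibitem[Rotar'(1979)]{rotar1979} Rotar', V. I. (1979). Limit theorems for polylinear forms. \emph{J. Multivariate Anal.} 9, 511--530.
\bibitem[Steinberger(2016)]{steinberger2016} Steinberger, L. (2016). The relative effects of dimensionality and multiplicity of hypotheses on the F-test in linear regression. \emph{Electron. J. Stat.} 10, 2584--2640.
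\bibitem[Tropp(2012)]{tropp2012} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\bibitem[Wang(2021)]{wang2021} Wang, Q. (2021). Two-sample inference for sparse functional data. \emph{Electron. J. Stat.} 15, 1395--1423.
\bibitem[Xiao et~al.(2018)]{xiao2018} Xiao, L., Li, C., Checkley, W. and Crainiceanu, C. (2018). Fast covariance estimation for sparse functional data. \emph{Stat. Comput.} 28, 511--522.
\bibitem[Yao et~al.(2005)]{yao2005} Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{J. Amer. Statist. Assoc.} 100, 577--590.
\bibitem[Zhang et~al.(2023)]{zhang2023} Zhang, C., Sang, P. and Qin, Y. (2023). Two-sample inference for sparse functional data. arXiv:2312.07727.
\end{thebibliography}

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
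\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary material}\end{center}

Section~\ref{sec:prelim} sets up the notation and proves two lemmas. Section~\ref{sec:proofs} proves the results of the article. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $L$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms.

\section{Preliminary results}\label{sec:prelim}

\subsection{The statistic as a quadratic form in the labels}

Write $\cO=(O_1,\dots,O_n)$ and let $g_i$ be the group of $O_i$. Given the labels, the records are independent with laws $P_{g_i}$. Moments of sums over subjects are computed under this conditioning. Put
\[
z_i=(1\{g_i=1\}-\pi)/\omega,\qquad \rho=(1-2\pi)/\omega,\qquad\text{so that}\quad z_i^2=1+\rho z_i .
\]
Let $H=(h_{ij})$ be the projection onto the span of the centered columns of the $n\times K$ score matrix, and let $Q=|Hz|^2$. The total scatter matrix of the scores is $(n-2)\widetilde\Lambda+n\omega^2(\bar\zeta_1-\bar\zeta_2)(\bar\zeta_1-\bar\zeta_2)^\top$. When $H$ has rank $K$, the Sherman--Morrison formula therefore gives
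\begin{equation}\label{eq:FQ}
F_n=\frac{n-K-1}{K}\,\frac{Q}{n-Q}.
\end{equation}
The noncentral $F$ variable is the same increasing function of $Q^*=nX/(X+X')$, where $X\sim\chi^2_K(\theta)$ and $X'\sim\chi^2_{n-K-1}$ are independent. The test rejects when $Q>q$. For $\theta=0$ the variable $Q^*/n$ has a beta law, with $\E Q^*\le K+1$ and $\operatorname{Var}Q^*\le CK$. Hence
\begin{equation}\label{eq:q}
q\le K+C_\alpha\sqrt K .
\end{equation}

Let $d(U,U')$ be the supremum of $|\E f(U)-\E f(U')|$ over all $f$ with $\|f^{(j)}\|_\infty\le1$ for $j=0,\dots,3$. Let $d_\cO$ be its version conditional on $\cO$. Note that $d(U,U')\le\E\min(2,|U-U'|)$, and that $d(aU,aU')\le\max(1,a^3)\,d(U,U')$ for $a>0$.

\begin{lem}\label{lem:smooth}
Let $X$ be the squared norm of an $N_K(\mu,\Omega)$ vector, where $cI\preceq\Omega\preceq CI$. Put $\theta=|\mu|^2$ and $s^2=K+\theta$, and let $U$ be any random variable.
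\begin{itemize}
\item[(i)] $\sup_x|\Pb(U\le x)-\Pb(X\le x)|\le C\,d(U/s,X/s)^{1/7}$.
\end{itemize}
If $\Omega=I$, the following also hold.
\begin{itemize}
\item[(ii)] For $t=\sqrt K+\theta$, we have $|\Pb(U>q)-\Pb(X>q)|\le C_\alpha\,d(U/t,X/t)^{1/10}$.
\item[(iii)] If $\theta\le Cn$ and $t>0$, then $d(Q^*/t,X/t)\le C\{1/n+s(s+\theta)/(t\sqrt n)\}$.
\item[(iv)] For $\theta'\ge0$ and $t>0$, we have $d\{\chi_K^2(\theta')/t,X/t\}\le|\theta'-\theta|/t$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Work in an eigenbasis of $\Omega$, with eigenvalues $w_k$. Then
\[
|\E e^{\mathrm ivX}|=\prod_k(1+4w_k^2v^2)^{-1/4}\exp\{-2w_k\mu_k^2v^2/(1+4w_k^2v^2)\}.
\]
Since $(1+y)^K\ge1+Ky$, this is at most $C(\sqrt K|v|)^{-1/2}$. It is also at most $e^{-c\theta v^2}$ for $|v|\le1$, and at most $C|v|^{-1/2}e^{-c\theta}$ for $|v|>1$. Together these give the bound $C(s|v|)^{-1/2}$. The inequality of \citet{esseen1968},
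\[
\sup_x\Pb(|X-x|\le l)\le Cl\int_{|v|\le1/l}|\E e^{\mathrm ivX}|\,dv,
\]
now yields $\Pb(|X-x|\le us)\le C\sqrt u$. For $u\le1$, smoothing an indicator over a width $us$ bounds the Kolmogorov distance by $C(d/u^3+\sqrt u)$. Take $u=d^{2/7}$; the case $d>1$ is trivial.

(ii) We claim that $\Pb(|X-q|\le ut)\le C_\alpha u^{1/3}$. It suffices to consider small $u$. If $\theta\le u^{-1/3}\sqrt K$, then $ut\le2u^{2/3}s$ and the preceding bound applies. Otherwise \eqref{eq:q} gives $\E X-q-ut\ge\theta/2$, and Chebyshev's inequality gives the bound $C(K+\theta)/\theta^2\le Cu^{1/3}$. Now smooth as before, with $u=d^{3/10}$.

(iii) We have $\Pb(X+X'<n/2)\le C/n$. Off this event, $|Q^*-X|\le2X|n-X-X'|/n$. By Cauchy--Schwarz, the right side has mean at most $Cs^2(\theta+\sqrt n)/n$. Finally use $s\le C\sqrt n$.

(iv) Use the Poisson mixture representation of the noncentral chi-squared law. It couples the two variables so that their difference has constant sign and mean $\theta'-\theta$.
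\end{proof}

\subsection{The law of the labels given the pooled sample}

In this subsection we assume (A1), (A2) and $\delta\le1$. Let $p_g$ be the density of $P_g$, and put
\[
m=\frac{\omega(p_1-p_2)}{\pi p_1+(1-\pi)p_2},\qquad m_i=m(O_i),\qquad \mathbf m=(m_1,\dots,m_n)^\top .
\]
For every integrable $\varphi$,
\begin{equation}\label{eq:mident}
\frac1n\sum_i\E\{m_i\varphi(O_i)\}=\omega(\E_1\varphi-\E_2\varphi).
\end{equation}
Given $\bT$ and $Z$, the likelihood ratio of one group against the other is a product of at most $L$ independent factors. By (A2), each is within $C\delta$ of $1$ in $L^4$. By telescoping, so is the product. Conditional Jensen's inequality removes $Z$ and gives $\E_g\{(p_{3-g}/p_g-1)^4\mid\bT\}\le C\delta^4$. Since $|m|\le C|p_{3-g}/p_g-1|$ for both $g$,
\begin{equation}\label{eq:mmom}
|m|\le C,\qquad \E_g(m^4\mid\bT)\le C\delta^4 .
\end{equation}

The following lemma is the main step. It places no restriction on how $H$ depends on the pooled sample.

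\begin{lem}\label{lem:label}
Let $H$ be any label-blind orthogonal projection with $H\one=0$, let $K$ be its rank, and let $t\ge1$ be label-blind. Put
\[
Q=|Hz|^2,\qquad a=H\mathbf m,\qquad I_i=h_{ii}+a_i^2,\qquad B=\sum_ih_{ii}(\rho m_i-m_i^2).
\]
Then, for some $R\ge0$ with $\E R\le C(\delta+1/n)$,
\begin{equation}\label{eq:label}
d_\cO\Big(\frac Qt,\frac{\chi^2_K(|a|^2)+B}{t}\Big)\le
C\left\{\frac{\sum I_i|m_i|}{t^2}+\frac{\sum I_i^{3/2}}{t^3}+\frac{(\sum h_{ii}^2)^{1/2}}{t}+\frac{K+|a|^2}{t\sqrt n}\right\}+R .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: relabeling.} Draw $n_1'\sim\mathrm{Bin}(n,\pi)$ independently, and put $n_2'=n-n_1'$ and $k=|n_1'-n_1|$. Let $g$ be a group with $n_g\ge n_g'$. Move a uniformly chosen set $\mathcal S$ of $k$ of its subjects to the other group $g'$, leaving their records unchanged. Call the new label vector $z'$, still standardized by $\pi$ and $\omega$. Its coordinates are i.i.d.

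Compare $(\cO,z')$ with the \emph{mixture model}, in which the labels are i.i.d.\ and each record is drawn from the law of its label. Given $z'$, the set $\mathcal S$ is uniform among the $k$-subsets of the new group $g'$. So the likelihood ratio against the mixture model is the average over $\mathcal S$ of $\prod_{i\in\mathcal S}(p_g/p_{g'})(O_i)$. Put $x=\E_{g'}(p_g/p_{g'}-1)^2\le C\delta^2$, and let $\mathcal S'$ be an independent copy of $\mathcal S$. The second moment of the ratio is
\[
\E(1+x)^{|\mathcal S\cap\mathcal S'|}\le\sum_{j=0}^k\binom kj\Big(\frac{xk}{n'_{g'}}\Big)^j\le\exp(C\delta^2k^2/n).
\]
Given $z'$, the total variation distance is therefore at most $\min\{1,(e^{C\delta^2k^2/n}-1)^{1/2}\}\le C\delta k/\sqrt n$. Since $\E k\le\sqrt n$, the joint laws are within $C\delta$.

In the mixture model the labels are independent given the records, with means $m_i$ and variances $v_i=1+\rho m_i-m_i^2$. Let $z''$ have this conditional law given the actual $\cO$. The law of $(\cO,z'')$ is also within $C\delta$ of the mixture model, because their distance equals that of their $\cO$-marginals. Let $R_0$ be the total variation distance between the laws of $z'$ and $z''$ given $\cO$. The triangle inequality gives $\E R_0\le C\delta$. Put $Q'=|Hz'|^2$ and $Q''=|Hz''|^2$. Then $d_\cO(Q'/t,Q''/t)\le2R_0$.

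\emph{Step 2: the cost of relabeling.} Put $u=k/n_g$, so that $\E u\le C/\sqrt n$ and $\Pb(u>1/2)\le C/n$. Given $(\cO,z,n_1')$, the indicator vector of $\mathcal S$ has mean $u$ times the indicator of group $g$, and covariance at most $uI$. Since $H\one=0$, it follows that
\[
Hz'=(1-u)Hz+y,\qquad \E(y\mid\cO,z,n_1')=0,\qquad \Cov(y\mid\cO,z,n_1')\preceq CuH .
\]
Thus $Q'-Q$ is the sum of two terms. The first, $2(1-u)y^\top Hz$, is conditionally centered with variance at most $CuQ$. The second is bounded in absolute value by $2uQ+|y|^2$. For a test function $f$, expand to second order in the first term and to first order in the second. This gives
\[
\big|\E\{f(Q'/t)-f(Q/t)\mid\cO,z\}\big|\le C\min\{1,(Q+K)/(t\sqrt n)\}.
\]
On $\{u\le1/2\}$ we have $Q\le8Q'+8|y|^2$. Also $\E(|y|^2\mid\cO)\le CK$ and $\E(Q''\mid\cO)\le|a|^2+CK$. Replacing $Q'$ by $Q''$ inside the minimum costs at most $R_0$. Hence
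\[
d_\cO(Q/t,Q''/t)\le C\{(K+|a|^2)/(t\sqrt n)+R_0+1/n\}.
\]

\emph{Step 3: replacement.} Condition on $\cO$. Put $e=z''-\mathbf m$, let $\xi\sim N_n(0,I)$, and set $U(x)=2a^\top x+\sum_{i\ne j}h_{ij}x_ix_j$. Then
\[
Q''=|a|^2+U(e)+\sum_ih_{ii}e_i^2,\qquad
|a+H\xi|^2=|a|^2+U(\xi)+\sum_ih_{ii}\xi_i^2 ,
\]
and $|a+H\xi|^2\sim\chi^2_K(|a|^2)$. The two diagonal sums have means $K+B$ and $K$, and variances at most $C\sum h_{ii}^2$. Replacing them by their means gives the third term in \eqref{eq:label}.

Now replace $e_i$ by $\xi_i$ in $U$, one index at a time. The function $U$ is affine in $x_i$, with slope $D_i=2(a_i+\sum_{j\ne i}h_{ij}x_j)$. The $x_j$ are independent and centered with bounded fourth moments, and $\sum_jh_{ij}^2=h_{ii}$. So $\E D_i^4\le CI_i^2$. By Taylor's formula, the $i$th replacement costs at most $C(|v_i-1|I_i/t^2+I_i^{3/2}/t^3)$. Since $|v_i-1|\le C|m_i|$, summing over $i$ completes the proof.
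\end{proof}

\subsection{Moments of the scores}

Let $V$ be regular of dimension $K$, with a basis $\phi_1,\dots,\phi_K$ orthonormal for $\langle\cdot,\cdot\rangle_*$. Put $W=(\phi_k(\bT)^\top\br)_k$ and $b=(\langle\phi_k,\eta\rangle_*)_k$. Then $\theta(V)=n\omega^2|b|^2$ and $|b|\le C\delta$. For $V=V_K$, the vector $W$ is a nonsingular linear image of $\zeta$, so it gives the same $H$. Conditioning on $\bT$ shows that
\begin{equation}\label{eq:W12}
\E_1W-\E_2W=b,\qquad |\E_gW|\le|b|,\qquad I\preceq\Cov_gW\preceq\E_gWW^\top\preceq(1+C\delta^2)I .
\end{equation}
By (A1), $cI\preceq\bG\preceq CI$ and $\E_g(|\br|^8\mid\bT)\le C$. In particular $\E|f(\bT)|^2\asymp\|f\|_*^2$. Regularity gives $\sum_k\phi_k^2\le LK$. Hence, for any function $\varphi\ge0$ of a record and any constant $u$,
\begin{equation}\label{eq:Wmom}
|W|^2\le CK|\br|^2,\qquad\text{and}\qquad
\E_g(\varphi|\br|^2\mid\bT)\le u\ \Longrightarrow\ \E_g(\varphi WW^\top)\preceq CuI .
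\end{equation}
In particular $\E_g(|W|^2WW^\top)\preceq CKI$. For unit vectors $v$ this gives $\E_g(v^\top W)^4\le CK$ and $\E_g|v^\top W|^3\le C\sqrt K$. When \eqref{eq:mmom} holds, we also have $\E_g(|m|^jWW^\top)\preceq C\delta^jI$ for $j=1,2$, and $\E_g(m^2|W|^4)\le CK^2\delta^2$.

We use two bounds from \citet[Theorems 3.6 and 1.1]{tropp2012}, for independent positive semidefinite $K\times K$ matrices $X_i$. The first is
\begin{equation}\label{eq:tropp}
\Pb\Big\{\lambda_{\min}\Big(\sum X_i\Big)\le x\Big\}\le e^{ux}\tr\exp\Big(\sum\log\E e^{-uX_i}\Big),\qquad u>0 .
\end{equation}
The second is the matrix Chernoff bound. Suppose that $X_i\preceq RI$, and that $\sum\E X_i$ has extreme eigenvalues $l_-\le l_+$. Then for $0<u<1$ the spectrum of $\sum X_i$ lies in $[(1-u)l_-,(1+u)l_+]$, except with probability at most $2K\exp\{-u^2l_-/(3R)\}$.

\section{Proof of theorems}\label{sec:proofs}

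\subsection{Proof of Theorem~\ref{thm:known}}

We may assume $\delta\le1$, since otherwise \eqref{eq:main} is trivial. Put $\theta=\theta(V_K)$, $s^2=K+\theta$ and $\sigma=s+n\delta^2$, and let $X\sim\chi_K^2(\theta)$. We have $s\le C\sqrt n$, $\sqrt n\delta\le\sigma$ and $\sigma\le C(\sqrt K+n\delta^2)$. Consequently
\begin{equation}\label{eq:absorb}
s\delta+s^2\delta^2+s/\sqrt n+K\delta/\sqrt n+\theta\sqrt{K/n}\le Cs\sigma/\sqrt n .
\end{equation}
We will show that, for every constant $t\ge s$,
\begin{equation}\label{eq:goal}
d(Q/t,X/t)+d(Q^*/t,X/t)\le C\left\{\frac s{\sqrt n}+\delta+Ke^{-cn/K}+\frac1t\Big(\frac{s\sigma}{\sqrt n}+\frac{\iota\delta K^2}{n}\Big)\right\}.
\end{equation}
The bound for $Q^*$ follows from Lemma~\ref{lem:smooth}(iii), so we consider $Q$.

\emph{Step 1: a good event.} Let $\bar W=n^{-1}\sum W_i$ and $S=n^{-1}\sum W_iW_i^\top$. Define the label-blind event $\mathcal G=\{S\succeq I/2,\ |\bar W|\le1/2\}$. For $u=c/K$ with $c$ small,
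\[
\E e^{-uW_iW_i^\top}\preceq(1-u+CKu^2)I\preceq e^{-3u/4}I .
\]
Also $\E|\bar W|^2\le Cs^2/n$ by \eqref{eq:W12}. So \eqref{eq:tropp} and Markov's inequality give
\begin{equation}\label{eq:good}
\Pb(\mathcal G^c)\le Ke^{-cn/K}+Cs/\sqrt n .
\end{equation}
Write $\E'$ for expectation restricted to $\mathcal G$.

\emph{Step 2: leverages.} Let $H^\circ$ be the projection onto the span of the uncentered score columns. On $\mathcal G$,
\[
\varsigma:=|H^\circ\one|/\sqrt n=(\bar W^\top S^{-1}\bar W)^{1/2}\le\sqrt2\,|\bar W|<1 .
\]
So $H$ has rank $K$. Moreover $H+\one\one^\top/n=H^\circ+vv^\top$, where $v$ is the unit vector along $(I-H^\circ)\one$. Thus $H-H^\circ$ has eigenvalues $\pm\varsigma$ and otherwise zero, and
\begin{equation}\label{eq:center}
\|H-H^\circ\|=\varsigma,\qquad \sum_i|h_{ii}-h^\circ_{ii}|\le2\varsigma,\qquad \E'\varsigma^2\le Cs^2/n .
\end{equation}
Whenever $S\succeq I/2$, we have $h^\circ_{ii}\le2|W_i|^2/n\le CK|\br_i|^2/n$. It follows that
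\begin{equation}\label{eq:lev}
\E'\Big(\sum h_{ii}^2\Big)^{1/2}\le\frac{Cs^2}{\sqrt n},\qquad
\E'\sum h_{ii}|m_i|^j\le C\Big(K\delta^j+\frac s{\sqrt n}\Big),\quad j=1,2 .
\end{equation}

\emph{Step 3: the noncentrality.} Put $\beta=\omega b$, so that $\theta=n|\beta|^2$. Let $\ell=(\beta^\top W_i)_{i\le n}$ and $a^\circ=H^\circ\mathbf m$. On $\mathcal G$,
\[
|a^\circ-\ell|^2=|H^\circ(\mathbf m-\ell)|^2\le\frac2n\Big|\sum_iW_i(m_i-\ell_i)\Big|^2 .
\]
By \eqref{eq:mident} and \eqref{eq:W12}, the last sum has mean $n(I-\E S)\beta$, whose norm is at most $Cn\delta^2|\beta|$. Its total variance is at most $CnK\delta^2$. Hence $\E'|a^\circ-\ell|^2\le Cs^2\delta^2$. Since $|a-a^\circ|\le\varsigma|\mathbf m|$ and $\E|\mathbf m|^4\le Cn^2\delta^4$, we obtain
\begin{equation}\label{eq:al}
\E'|a-\ell|\le Cs\delta .
\end{equation}

Next, $|a^\circ|^2=2\ell^\top\mathbf m-|\ell|^2+|a^\circ-\ell|^2$. The variable $\ell^\top\mathbf m$ has mean $\theta$ and variance at most $C\theta\delta^2$. The variable $|\ell|^2$ has mean $\theta\{1+O(\delta^2)\}$ and variance at most $CK\theta^2/n$. Finally $\big||a|^2-|a^\circ|^2\big|\le\varsigma|\mathbf m|^2$, and $\E'\varsigma|\mathbf m|^2\le Cs\sqrt n\delta^2$. By \eqref{eq:absorb},
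\begin{equation}\label{eq:ncp}
\E'\big||a|^2-\theta\big|\le Cs\sigma/\sqrt n .
\end{equation}

\emph{Step 4: the drift.} Put $A=n^{-1}\sum m_iW_iW_i^\top$. Then
\[
\sum h^\circ_{ii}m_i=\tr(S^{-1}A)=\tr A+\tr\{(S^{-1}-I)A\}.
\]
By \eqref{eq:mident} and \eqref{eq:W12}, $\|\E A\|\le C\delta^2$ and $\|\E S-I\|\le C\delta^2$. The moment bounds give
\[
\E\|S-\E S\|_F^2\le CK^2/n,\qquad \E\|A-\E A\|_F^2+\operatorname{Var}(\tr A)\le CK^2\delta^2/n .
\]
On $\mathcal G$ we have $\|S^{-1}-I\|_F\le2\|S-I\|_F$. So Cauchy--Schwarz yields
\begin{equation}\label{eq:drift}
\E'\Big|\sum h^\circ_{ii}m_i\Big|\le C(K\delta^2+K\delta/\sqrt n+\delta K^2/n).
\end{equation}

For Gaussian data the last term can be dropped. In that case $\log(p_1/p_2)=\eta(\bT)^\top\br+O(\delta^2)$. As a function of this logarithm, $m$ vanishes at $0$, has derivative $\omega$ there, and has a bounded second derivative. Hence
\[
|m-\omega\,\eta(\bT)^\top\br|\le C\delta^2(1+|\br|^2).
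\]
Condition on the labels, the schedules and the unordered pairs $\{\br_i,-\br_i\}$. This fixes $S$ and all the $h^\circ_{ii}$. The $\br_i$ remain independent, with conditional means $\br_i\tanh\{(\mu_{g_i}-\mu_0)(\bT_i)^\top\br_i\}$. The conditional mean of $|\sum h^\circ_{ii}m_i|$ is therefore at most
\[
C\delta^2\sum h^\circ_{ii}(1+|\br_i|^2)+C\delta\Big\{\sum(h^\circ_{ii})^2|\br_i|^2\Big\}^{1/2}.
\]
Integrating over $\{S\succeq I/2\}\supset\mathcal G$ gives $C(K\delta^2+K\delta/\sqrt n)$, as claimed.

Since $|\rho|\le C|n_1-n_2|/n$, the bounds \eqref{eq:absorb}, \eqref{eq:center}, \eqref{eq:lev} and \eqref{eq:drift} give, in both cases,
\begin{equation}\label{eq:B}
\E'|B|\le C(s\sigma/\sqrt n+\iota\delta K^2/n).
\end{equation}

\emph{Step 5: conclusion.} Apply Lemma~\ref{lem:label} and write $a=\ell+(a-\ell)$. Put $x=|a-\ell|/s$. For $t\ge s$, the braces in \eqref{eq:label} are at most a constant times
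\[
\frac{\sum(h_{ii}+\ell_i^2)|m_i|}{s^2}+\frac{\sum(h_{ii}^{3/2}+|\ell_i|^3)}{s^3}+\frac{(\sum h_{ii}^2)^{1/2}}s+\frac{K+|\ell|^2}{s\sqrt n}+x^2+x^3 .
\]
Since $d_\cO\le2$, we may replace $x^2+x^3$ by a multiple of $x$, and $\E'x\le C\delta$ by \eqref{eq:al}. For the other terms, use \eqref{eq:lev} together with
\[
\sum h_{ii}^{3/2}\le\Big(K\sum h_{ii}^2\Big)^{1/2},\qquad \E\sum\ell_i^2|m_i|\le C\theta\delta,\qquad \E\sum|\ell_i|^3\le C\theta^{3/2}\sqrt{K/n}.
\]
Thus the left side of \eqref{eq:label} has $\E'$-expectation at most $C(\delta+s/\sqrt n)$. Now remove $B$ by \eqref{eq:B}, replace $|a|^2$ by $\theta$ using \eqref{eq:ncp} and Lemma~\ref{lem:smooth}(iv), and account for $\mathcal G^c$ by \eqref{eq:good}. This proves \eqref{eq:goal}.

Take $t=s$ and apply Lemma~\ref{lem:smooth}(i) to both $Q$ and $Q^*$. Since \eqref{eq:FQ} holds on $\mathcal G$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:est}}

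We first assume only (A1), (A2), (B1), (B2) and $\delta\to0$. Now $H$ and $Q$ refer to the estimated scores, and $W_i\in\mathbb R^J$ refers to an orthonormal basis of $\cV$. Put $t=\wh K^{1/2}+n\delta^2$. Given $\cO$, let $X\sim\chi^2_{\wh K}\{\theta(\wh V)\}$.

\emph{Step 1: empirical norms on $\cV$.} Choose $M_n'$ with $M_n'/M_n\to\infty$ and $JM_n'\log n=o(n)$. With probability tending to one, $|\br_i|^2\le M_n'$ for all $i$. Consider the two quadratic forms
\[
f\mapsto\{f(\bT_i)^\top\br_i\}^2,\qquad f\mapsto(1+|\br_i|^2)|f(\bT_i)|^2
\]
on $\cV$, each multiplied by $1\{|\br_i|^2\le M_n'\}$. Their norms are at most $CJM_n'$. By \eqref{eq:W12} and \eqref{eq:Wmom}, the first has expectation $\{1+O(\delta^2+1/M_n')\}\|f\|_*^2$. For large $n$, the second has expectation between $c\|f\|_*^2$ and $C\|f\|_*^2$. Put $x(f)=(f(\bT_i)^\top\br_i)_{i\le n}$. The matrix Chernoff bound gives, uniformly over $f\in\cV$ with $\|f\|_*=1$,
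\begin{equation}\label{eq:unif}
|x(f)|^2=n\{1+o_p(1)\},\qquad \sum_i(1+|\br_i|^2)|f(\bT_i)|^2=O_p(n).
\end{equation}
Also $|\bar W|=O_p(\delta+\sqrt{J/n})$ and $|\sum W_im_i-n\omega b|=O_p(\sqrt{nJ}\,\delta)$. With the same uniformity, therefore,
\begin{equation}\label{eq:lin}
\one^\top x(f)=o_p(n),\qquad \mathbf m^\top x(f)=n\omega\langle f,\eta\rangle_*+o_p(n\delta).
\end{equation}

\emph{Step 2: the estimated scores.} Let $\wh\br_i=\wh\bG_i^{-1}\{\bY_i-\wh\mu_0(\bT_i)\}$. By (A1) and (B1), $|\wh\br_i-\br_i|\le o_p(1)(1+|\br_i|)$ uniformly in $i$. By (B2), uniformly over $i$ and unit $f\in\wh V$,
\begin{equation}\label{eq:pert}
|\wh f(\bT_i)^\top\wh\br_i-x_i(f)|\le o_p(1)\{1+|f(\bT_i)|\}(1+|\br_i|).
\end{equation}
Let $y(f)$ be the centered version of the vector $(\wh f(\bT_i)^\top\wh\br_i)_{i\le n}$. The range of $H$ is $\{y(f):f\in\wh V\}$. By \eqref{eq:unif}--\eqref{eq:pert}, $|y(f)-x(f)|=o_p(\sqrt n)$ uniformly over unit $f$. In particular, $H$ has rank $\wh K$ with probability tending to one. Since $|\mathbf m|=O_p(\sqrt n\delta)$,
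\[
|a|=\sup_{f}\frac{\mathbf m^\top y(f)}{|y(f)|}=\sqrt n\,\omega\|\Pi_{\wh V}\eta\|_*+o_p(\sqrt n\delta),\qquad\text{so}\quad |a|^2=\theta(\wh V)+o_p(t).
\]
Similarly, since $c\le\wh\Gamma\le LJ$, we have uniformly in $i$
\[
h_{ii}=\sup_f\frac{y_i(f)^2}{|y(f)|^2}\le O_p(1)\,\frac{\wh\Gamma(1+|\br_i|^2)}{n}.
\]
Consequently
\begin{equation}\label{eq:lev2}
\max_ih_{ii}=o_p(1),\qquad \sum h_{ii}m_i^2=o_p(t),\qquad \sum h_{ii}|m_i|=O_p(\wh\Gamma\delta).
\end{equation}

\emph{Step 3: the four terms in \eqref{eq:label}.} We have $\sum I_i=\wh K+|a|^2=O_p(t\wh K^{1/2})$. By \eqref{eq:mmom}, $\max|m_i|=O_p(n^{1/4}\delta)=O_p(t^{1/2}n^{-1/4})$. So the first term is $O_p\{(\wh K/n)^{1/4}\}$. Since $a_i^2\le h_{ii}|a|^2$, we have $\max I_i=o_p(t)$, and the second term is $o_p(1)$. The third is at most $\max h_{ii}^{1/2}$, and the fourth is $O_p\{(\wh K/n)^{1/2}\}$. All four vanish, because $\wh K\le J=o(n)$. Lemmas~\ref{lem:label} and \ref{lem:smooth}(iv) now give
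\begin{equation}\label{eq:withdrift}
d_\cO\Big(\frac{Q-\rho\sum h_{ii}m_i}{t},\frac Xt\Big)=o_p(1).
\end{equation}

\emph{Step 4: conclusion.} Since $t\ge2\wh K^{1/4}\sqrt n\delta$, condition (B3) and \eqref{eq:lev2} give $\rho\sum h_{ii}m_i=o_p(t)$. Combining this with Lemma~\ref{lem:smooth}(iii), we get
\begin{equation}\label{eq:goal2}
d_\cO(Q/t,X/t)+d_\cO(Q^*/t,X/t)=o_p(1).
\end{equation}
If $n\delta^2=O_p(\wh K^{1/2})$, then $\delta\to0$ and $t=O_p(\wh K^{1/2})$. So \eqref{eq:goal2} also holds with $t$ replaced by $\{\wh K+\theta(\wh V)\}^{1/2}$. Lemma~\ref{lem:smooth}(i) and \eqref{eq:FQ} finish the proof. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Use the basis of $V_K$ formed by $\sqrt K$ times the cell indicators.

(a) The number of empty cells has mean $K(1-1/K)^n\to\infty$. Its variance is at most its mean, because the events that different cells are empty are negatively correlated. So some cell is empty with probability tending to one. The corresponding coordinate of $W$ then vanishes for every subject.

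(b) Conditions (B1) and (B2) hold with $\wh V=\cV=V_K$ and $M_n=\log n$. So \eqref{eq:withdrift} holds, with $t\asymp\sqrt K$. It remains to evaluate $\sum h_{ii}m_i$.

In this proof let $W_i$ be the estimated score in the cell basis. It has one nonzero coordinate, equal to $\sqrt Kr_i$ with $r_i=\xi_i+\varepsilon_n+\eta1\{g_i=1\}$. The pair $(r_i,m_i)$ is independent of the cell. Define $S$, $A$ and $H^\circ$ from these $W_i$ as before. With probability tending to one, $H-H^\circ$ is a difference of two rank-one projections. Hence $\sum h_{ii}m_i=\tr(S^{-1}A)+O_p(1)$.

We have $\E S=s_0I$ with $s_0\to1$. By \eqref{eq:mident}, $\E A=a_0I$ with $a_0=\omega(2\varepsilon_n\eta+\eta^2)$. Put $\widetilde S=S-s_0I$ and $\widetilde A=A-a_0I$. By \eqref{eq:unif} and \eqref{eq:pert}, $\|\widetilde S\|=o_p(1)$. Second moments give
\[
\|\widetilde S\|_F=O_p(K/\sqrt n),\qquad \|\widetilde A\|_F+|\tr\widetilde A|=O_p(\delta K/\sqrt n).
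\]
The hypotheses imply that $\delta K^2/n$ and $a_0K$ are $O(\sqrt K)$, and that $K\delta^2=o(\sqrt K)$. Expanding $S^{-1}$ about $s_0^{-1}I$ therefore gives
\[
\tr(S^{-1}A)=2\omega\varepsilon_n\eta K-s_0^{-2}\tr(\widetilde S\widetilde A)+o_p(\sqrt K).
\]

Write $\tr(\widetilde S\widetilde A)=n^{-2}\sum_{i,j}\tr(X_iX_j')$, where $X_i$ and $X_i'$ are the centered versions of $W_iW_i^\top$ and $m_iW_iW_i^\top$. Only the terms with $i=j$ have nonzero mean. By \eqref{eq:mident},
\[
\E\tr(\widetilde S\widetilde A)=\frac{K^2}{n}\,\omega(\E_1r^4-\E_2r^4)+O(\delta K/n)=\frac{4\omega\nu_3\eta K^2}{n}+o(\delta K^2/n).
\]
The terms with $i=j$ are independent, with variances at most $CK^4\delta^2$. The terms with $i\ne j$ are uncorrelated unless they involve the same pair of indices. Their variances are at most $\E\{m_j^2(W_i^\top W_j)^4\}\le CK^3\delta^2$. Here $C$ may depend on the fixed law of $\xi$. Hence $\operatorname{Var}\tr(\widetilde S\widetilde A)\le C\delta^2K^3/n^2=o(K)$.

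Since $\rho\omega=(n_2-n_1)/n$, we conclude that $\rho\sum h_{ii}m_i=B_n+o_p(\sqrt K)$. As $\theta=o(K)$, the variable $(X-K-\theta)/\sqrt{2K}$ is asymptotically standard normal. By \eqref{eq:withdrift}, so is $(Q-K-\theta-B_n)/\sqrt{2K}$. Finally $Q-K=O_p(\sqrt K)$, so \eqref{eq:FQ} gives $K(\wh F_n-1)=Q-K+o_p(\sqrt K)$. The statement for the noncentral $F$ variable follows in the same way from Lemma~\ref{lem:smooth}(iii). \qed

\subsection{Proof of Proposition~\ref{prop:power}}

For (a) and (c) it suffices to treat an arbitrary sequence of alternatives, passing to subsequences when needed. We begin with (c).

(c) Center and whiten the scores by their mean and covariance under $\pi P_1+(1-\pi)P_2$, and call the results $W_i$. This leaves $Q$ unchanged, and now $\E\bar W=0$ and $\E S=I$. By \eqref{eq:W12} and \eqref{eq:Wmom},
\[
cI\preceq\Cov W_i\preceq CI,\qquad \E(|W_i|^2W_iW_i^\top)\preceq CKI,\qquad \E|W_i|^6\le CK^3 .
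\]
Put $x_i=z_i(W_i-\E W_i)$ and $U=n^{-1/2}\sum z_iW_i=\mu+n^{-1/2}\sum x_i$, where $\mu=\E U$. With $S_c=S-\bar W\bar W^\top$, we have $Q=U^\top S_c^{-1}U$ whenever $S_c$ is invertible. If $S_c$ is singular, the test rejects. Let $U^*$ be Gaussian with the mean and covariance of $U$. Then $|U^*|^2$ has the law of $\mathcal Z^\top\bar\Lambda^{-1}\mathcal Z$.

Suppose first that $|\mu|^2/K\to\infty$, and put $v=\mu/|\mu|$. By Cauchy--Schwarz, $Q\ge(v^\top U)^2/v^\top Sv$. Here $v^\top U=|\mu|+O_p(1)$ and $v^\top Sv=O_p(1)$, while $q=O(K)$. So $\Pb(Q>q)\to1$, and likewise $\Pb(|U^*|^2>q)\to1$. This case uses no growth condition on $K$.

Now suppose that $|\mu|^2=O(K)$. Put $E_i=W_iW_i^\top-\E W_iW_i^\top$, so that $\E E_i^2\preceq CKI$. Then
\[
(S-I)U=\frac1n\sum_iE_i\mu+\frac1{n^{3/2}}\sum_{i\ne j}E_ix_j+\frac1{n^{3/2}}\sum_iE_ix_i .
\]
Each of the three terms has mean squared norm $O(K^2/n)$. For the first this is immediate. In the second, the summands are uncorrelated unless they involve the same pair of indices, and $\E|E_ix_j|^2\le CK^2$. For the third, use $|\E E_ix_i|\le CK$ and $\E|E_ix_i|^2\le CK^3$. Moreover $\|S-I\|_F=O_p(K/\sqrt n)$, $|\bar W|^2=O_p(K/n)$ and $|U|=O_p(\sqrt K)$. As $K=o(\sqrt n)$, we get $\|S_c-I\|=o_p(1)$ and
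\[
\big|Q-|U|^2\big|\le\|S_c^{-1}\|\,|U|\,|(S_c-I)U|=o_p(\sqrt K).
\]

It remains to compare $|U|^2$ with $|U^*|^2$. Subtract $n^{-1}\sum(|x_i|^2-\E|x_i|^2)$ from $|U|^2$. This term and its Gaussian counterpart have variance $O(K^2/n)$. What is left is affine in each $x_i$, with gradient $2n^{-1/2}U_{(i)}$, where $U_{(i)}=U-n^{-1/2}x_i$. Replace the $x_i$ one at a time by centered Gaussian vectors with the same covariances. At every stage $\E|U_{(i)}|^4=O(K^2)$, and so
\[
\E|x_i^\top U_{(i)}|^3\le C\sqrt K\,\E|U_{(i)}|^3=O(K^2).
\]
At scale $\sqrt K$, the total Taylor remainder is $O\{nK^2/(nK)^{3/2}\}=O(\sqrt{K/n})$. Thus $d(Q/\sqrt K,|U^*|^2/\sqrt K)\to0$, and Lemma~\ref{lem:smooth}(i) proves (c).

(a) On the stated class, $\theta\asymp n\delta^2$, so $\sigma\asymp\sqrt K+\theta$. Suppose that $\delta\to0$, and take $t=\sigma$ in \eqref{eq:goal}. Since $\sigma\ge2K^{1/4}\sqrt n\delta$, the right side is at most
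\[
C\big(\sqrt{K/n}+\delta+Ke^{-cn/K}+\iota K^{7/4}n^{-3/2}\big)\longrightarrow0 .
\]
Lemma~\ref{lem:smooth}(ii) and \eqref{eq:good} give the claim.

If instead $\delta$ stays away from zero, then $\theta\asymp n$ and $|\mu|^2\asymp n$. The first case in the proof of (c) shows that the power tends to one. Also $Q^*/n$ stays away from zero in probability, while $q=o(n)$. So $\mathcal P_n\to1$ as well.

(b) The bound \eqref{eq:goal2} holds, and $t=O_p\{\wh K^{1/2}+\theta(\wh V)\}$ by assumption. Apply Lemma~\ref{lem:smooth}(ii) conditionally on $\cO$ to $Q$ and $Q^*$. Then take expectations, using bounded convergence. \qed

\subsection{Proof of Proposition~\ref{prop:size}}

Enlarge $L$ if necessary and apply Proposition~\ref{prop:power}(a). For the estimated test, apply part (b) with $\wh V=\cV=V_K$. In both cases the power equals $\mathcal P_n(K,\theta)+o(1)$, where
\[
\theta=\theta(V_K)=\theta_K\,(n_2/n^*)\{1+o(1)\}.
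\]
For fixed $K$, the increasing functions $\mathcal P_n(K,\cdot)$ converge pointwise to the power function of the chi-squared test. That limit is continuous and increases strictly from $\alpha$ to $1$, so the convergence is uniform on $[0,\infty)$. Hence the power tends to $\gamma$ if and only if $\theta\to\theta_K$, that is, if and only if $n_2/n^*\to1$. \qed

\end{document}
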